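\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}

\newcommand{\an}{\mathrm{an}}
\newcommand{\de}{\mathrm{de}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ma}{\mathrm{ma}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}

\setlist[enumerate]{noitemsep,topsep=2pt}

\begin{document}

\title{A Short Proof and a Correction of the Transformational Characterization of Unconditional Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Markham, Deligeorgaki, Misra and Solus that two directed acyclic graphs (DAGs) with the same marginal independences are joined, within their equivalence class, by prescribed numbers of edge insertions, reversals and deletions.
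The theorem is false as printed: on four nodes, the prescribed number of reversals can already be too small.
We give a short, self-contained proof of all its other assertions, including the exact numbers of insertions and deletions.
The proof attains the printed number of reversals whenever corresponding source nodes coincide or are adjacent.
In general it uses at most $6n$ further reversals on $n$ nodes, and we show that $n-2$ further reversals can be necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Search methods in causal discovery rely on local moves that connect the DAGs in an equivalence class.
For Markov equivalence, \citet{chickering1995} showed that covered edge reversals suffice, with one reversal for each edge on which the two DAGs disagree.
Retaining only the marginal independences gives the coarser \emph{unconditional equivalence classes (UECs)}.
For these, \citet[Theorem~9]{markham2022} state an analogous result: insert edges until the skeleton is the union of the two skeletons, reverse each disagreeing edge once, and delete the surplus edges.
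Their argument uses edge clique covers, a comparison of two auxiliary graphs, and case analyses of treks.
A second route to connectivity is to enlarge both DAGs to maximal members of the UEC, which are Markov equivalent \citep{textor2015,wienobst2020,deligeorgaki2022}, and then to apply Chickering's theorem.
That route depends on the theory of Markov equivalence and loses the numbers of insertions and deletions.

The statement of \citet{markham2022} cannot be proved at full strength, because its count of reversals is wrong (Theorem~\ref{thm:cycle}).
We prove it with that count corrected and nothing else changed (Theorem~\ref{thm:main}).
The proof starts from the definitions and needs no clique covers, maximal DAGs or Markov equivalence.
It first moves the sources into place and then repairs the parent sets one node at a time, with one short lemma serving both purposes.
Two ideas are borrowed.
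Ordering nodes by inclusion of their neighborhoods goes back to \citet{pearl1994}; see also \citet{drton2008} and \citet[Lemma~4.5]{textor2015}.
Reversing the edge from the last unwanted parent is due to \citet{chickering1995}.
We choose the head of that edge using the target DAG rather than the current one; the target also guides the moves in \citet{chickering2002}.

\section{Results}
\label{sec:results}

All DAGs have the same finite node set $V$.
The skeleton of a DAG $\D$ is written $D$, and $E^D$ is its set of undirected edges.
We write $\pa_\D$, $\an_\D$ and $\de_\D$ for parents, ancestors and descendants, counting each node as its own ancestor and descendant.
A \emph{source} is a node without parents, and $\ma_\D(v)$ is the nonempty set of sources in $\an_\D(v)$.
These operators extend to sets of nodes by taking unions, and we omit the subscript when no confusion can arise.
Note that $v\in\an(w)$ implies $\ma(v)\subseteq\ma(w)$, and that $\ma(\pa(v))=\ma(v)$ unless $v$ is a source.

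The \emph{unconditional dependence graph} $\U^\D$ joins two distinct nodes when they are $d$-connected given $\emptyset$, that is, when $\D$ has a path between them with no collider.
DAGs with the same such graph are \emph{unconditionally equivalent}.
Let $N[v]$ consist of $v$ and its neighbors in $\U^\D$.
A path with no collider is a pair of directed paths, possibly trivial, out of a common ancestor of its ends.
Conversely, directed paths to two nodes from their topologically last common ancestor form such a path.
Since every node descends from a source,
\begin{equation}
\label{eq:trek}
u\in N[v]\quad\Longleftrightarrow\quad \ma(u)\cap\ma(v)\neq\emptyset .
\end{equation}

The moves are those of \citet{markham2022}.

\begin{defn}
\label{def:moves}
A pair $(v,w)$ of distinct nonadjacent nodes is \emph{implied by transitivity} if $v\in\an(w)$.
It is \emph{partially weakly covered} if $\ma(v)\subseteq\ma(w)$, neither node is an ancestor of the other, and $v$ is not a source.
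An edge $v\to w$ has one of these properties if $(v,w)$ has it in the DAG without that edge.
An edge $v\to w$ is \emph{weakly covered} if
\[
\ma(\pa(v))=\ma(\pa(w)\setminus\{v\})\qquad\text{and}\qquad v\notin\an(\pa(w)\setminus\{v\}).
\]
\end{defn}

Let $\D$ and $\D'$ be unconditionally equivalent.
Take any topological ordering of $\D$ in which $v$ precedes $w$ whenever $\ma_\D(v)\subsetneq\ma_\D(w)$.
For example, sort the nodes by $|\ma_\D(v)|$ and break ties topologically.
The \emph{reference graph} $\R^{\D,\D'}$ is $\D$ together with the edges of $E^{D'}\setminus E^D$, directed along this ordering.
This is the output of Algorithm~1 of \citet{markham2022}.
The DAGs $\R^{\D,\D'}$ and $\R^{\D',\D}$ have the same skeleton.
Finally, $\Delta(\G,\G')$ denotes the set of edges of $\G$ that appear reversed in $\G'$.

\subsection{Unconditional Equivalence for Orientations of a Cycle}
\label{sec:cycle}

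Theorem~9 of \citet{markham2022} asserts that $\D$ can be turned into $\D'$, without leaving the UEC, by $|E^{D'}\setminus E^D|$ insertions, then $|\Delta(\R^{\D,\D'},\R^{\D',\D})|$ reversals, then $|E^D\setminus E^{D'}|$ deletions.
For DAGs with equal skeletons, this means $|\Delta(\D,\D')|$ reversals and no other moves.
Consider
\[
\D:\ \begin{array}{ccc}1&\rightarrow&2\\ \downarrow&&\downarrow\\ 4&\leftarrow&3\end{array}
\qquad\qquad
\D':\ \begin{array}{ccc}1&\rightarrow&2\\ \uparrow&&\uparrow\\ 4&\leftarrow&3\end{array}
\]
By \eqref{eq:trek}, the unconditional dependence graph of a DAG is complete exactly when the DAG has one source.
So $\D$ and $\D'$ are unconditionally equivalent.
They disagree only on $1\to4$ and $2\to3$, and a sequence of two reversals must begin with one of these edges.
Reversing $1\to4$ creates a directed cycle.
Reversing $2\to3$ creates a second source, and so leaves the UEC.
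The assertion is therefore false.

The error is in Lemma~8 of that paper, according to which $2\to3$ would be weakly covered in $\D$.
Its proof infers from the collider $1\to2\leftarrow3$ that $1$ and $3$ are $d$-separated in $\D'$, which overlooks the path $3\to4\to1$.
Longer cycles make the discrepancy arbitrarily large.

\begin{thrm}
\label{thm:cycle}
For every even $n\geq4$ there are unconditionally equivalent DAGs $\D,\D'$ on $n$ nodes, with equal skeletons and $|\Delta(\D,\D')|=2$, such that every sequence of reversals from $\D$ to $\D'$ within their UEC has length at least $n$.
\end{thrm}

\begin{proof}
Let $n=2k$.
Let $\D$ consist of $1\to2\to\cdots\to n$ and $1\to n$, and obtain $\D'$ by reversing $k\to k+1$ and $1\to n$.
Both are DAGs with one source.
Every member of their UEC with this skeleton thus consists of two directed paths from its only source to its only sink.
A reversal affects only the ends of its edge, so it moves the source at most one step around the cycle, and likewise the sink.
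It cannot move both, since reversing an edge from the source to the sink closes a directed cycle.
The source must travel from $1$ to $k+1$ and the sink from $n$ to $k$, which takes at least $2k$ reversals.
\end{proof}

\subsection{Unconditional Equivalence for General DAGs}
\label{sec:general}

Write $v\preceq w$ if $\ma(v)\subseteq\ma(w)$, and call $v$ and $w$ \emph{twins} if $\ma(v)=\ma(w)$.
Distinct sources of a DAG are never twins.
The sources may vary within a UEC, but these two relations do not.

\begin{lem}
\label{lem:order}
Let $\G$ be a DAG with set of sources $S$.
\begin{enumerate}
\item $\ma(v)=N[v]\cap S$ for every node $v$.
\item $v\preceq w$ if and only if $N[v]\subseteq N[w]$. Hence $\preceq$ depends only on the UEC.
\item Each source $s'$ of a DAG $\G'$ in the UEC of $\G$ is a twin of exactly one source of $\G$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (1) is \eqref{eq:trek} with $u$ a source.
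In (2), the forward implication follows from \eqref{eq:trek} and the converse from (1).
For (3), take $s\in\ma_\G(s')$, so that $s\preceq s'$ and $s'\in N[s]$.
Part (1) for $\G'$ gives $s'\in\ma_{\G'}(s)$, so also $s'\preceq s$.
\end{proof}

Next we check that the moves stay in the UEC.
This corresponds to the sufficiency parts of Lemmas~4 and~5 of \citet{markham2022}.

\begin{lem}
\label{lem:moves}
Let $\G$ be a DAG.
\begin{enumerate}
\item If $v,w$ are nonadjacent, $v\preceq w$ and $w\notin\an(v)$, then $(v,w)$ is partially weakly covered or implied by transitivity. Inserting $v\to w$ gives a DAG in the same UEC with the same sources.
\item Reversing a weakly covered edge $v\to w$ gives a DAG in the same UEC. The sources are unchanged, except that $w$ replaces $v$ if $v$ is a source.
\end{enumerate}
\end{lem}

\begin{proof}
(1) If $v$ is a source, then $v\in\ma(v)\subseteq\an(w)$; this gives the first claim.
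Likewise $w$ is not a source, since otherwise $\ma(v)=\{w\}$.
The insertion therefore keeps the sources, and it creates no cycle.
Every source that reaches $v$ already reaches $w$, so no set $\ma(x)$ changes, and \eqref{eq:trek} applies.

(2) Let $\Hh$ be $\G$ without the edge.
The deletion affects the ancestors only of nodes in $\de_\G(w)$, and this set contains no parent of $v$ or $w$.
So in $\Hh$ we have $\ma(\pa(v))=\ma(\pa(w))$, and neither of $v,w$ is an ancestor of the other.
If $v$ has a parent, then so does $w$, and they are twins in $\Hh$.
Now apply (1) to $\Hh$ with each orientation of the edge.
Otherwise $v$ and $w$ are both sources of $\Hh$.
Either orientation then replaces them by a single source, its tail, with descendants $\de_\Hh(v)\cup\de_\Hh(w)$.
The other sources keep their descendants, so \eqref{eq:trek} applies again.
\end{proof}

The following lemma lets us strip a node of unwanted parents, provided the remaining parents connect it to all of its sources.

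\begin{lem}
\label{lem:key}
Let $P\subsetneq\pa(w)$ satisfy $\ma(P)=\ma(w)$, and suppose that every node of $\pa(w)\setminus P$ is a twin of $w$ and lies outside $\an(P)$.
Then $v\to w$ is weakly covered for some $v\in\pa(w)\setminus P$ that is not a source.
\end{lem}

\begin{proof}
Let $v$ be the last node of $\pa(w)\setminus P$ in a topological ordering.
Then $v$ is an ancestor of no other parent of $w$.
It is not a source, since $\ma(v)=\ma(P)\subseteq\an(P)$ and $v\notin\an(P)$.
Hence $\ma(\pa(v))=\ma(v)=\ma(w)=\ma(\pa(w)\setminus\{v\})$, where the last equality holds because $P\subseteq\pa(w)\setminus\{v\}$.
\end{proof}

We can now prove the characterization.
The statement printed by \citet{markham2022} is the one below with $r=\delta$ in all cases.

\begin{thrm}[Transformational Characterization]
\label{thm:main}
Let $\D$ and $\D'$ be unconditionally equivalent DAGs, and put $\delta=|\Delta(\R^{\D,\D'},\R^{\D',\D})|$.
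For some $r$ with $\delta\leq r\leq\delta+6|V|$, one can apply to $\D$ first $|E^{D'}\setminus E^D|$ insertions, then $r$ reversals, and then $|E^D\setminus E^{D'}|$ deletions, so that:
\begin{enumerate}
\item every inserted or deleted edge is partially weakly covered or implied by transitivity;
\item every reversed edge is weakly covered;
\item every graph along the way is a DAG in the UEC of $\D'$;
\item the last graph is $\D'$.
\end{enumerate}
One can take $r=\delta$ if every source of $\D'$ is a source of $\D$ or is adjacent to one in $\D$ or $\D'$.
\end{thrm}

\begin{proof}
Write $\R=\R^{\D,\D'}$ and $\R'=\R^{\D',\D}$.

\smallskip
\emph{Step 1: insertions and deletions.}
Nodes adjacent in $\D'$ are comparable under $\preceq$.
By the choice of the ordering that defines $\R$, each new edge $v\to w$ of $\R$ therefore has $v\preceq w$.
That ordering stays topological as these edges are inserted, so Lemma~\ref{lem:moves}(1) applies to each in turn.
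This leads from $\D$ to $\R$ without changing the sources.
The same argument leads from $\D'$ to $\R'$, and read backwards it gives the deletions.
It remains to pass from $\R$ to $\R'$ by reversing weakly covered edges, which keeps us in the UEC by Lemma~\ref{lem:moves}(2).
Let $\G$ denote the current DAG, initially $\R$.

\smallskip
\emph{Step 2: moving the sources.}
A source $s$ of $\G$ can be exchanged for any adjacent twin $t$.
Indeed, $\ma(t)=\{s\}$, so every parent of $t$ is a twin of $t$.
Repeated use of Lemma~\ref{lem:key} with $P=\{s\}$ reverses all edges into $t$ other than $s\to t$.
Then $s\to t$ is weakly covered, and reversing it makes $t$ a source in place of $s$.

Now let $s'$ be a source of $\R'$, let $K$ be its class of twins, and let $s$ be the source of $\G$ in $K$ (Lemma~\ref{lem:order}(3)).
Since $\ma_\G(s')=\{s\}$, there is a directed path from $s$ to $s'$, and it lies in $K$.
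Take a shortest path from $s$ to $s'$ in the skeleton restricted to $K$, and move the source along it by successive exchanges.
The other sources are unaffected.
After we do this for every $s'$, the DAGs $\G$ and $\R'$ have the same sources.

\smallskip
\emph{Step 3: repairing the parent sets.}
By Lemma~\ref{lem:order}(1), we now have $\ma_\G=\ma_{\R'}$.
If $\G\neq\R'$, fix a topological ordering of $\R'$, let $w$ be the first node whose parents in $\G$ and $\R'$ differ, and put $P=\pa_{\R'}(w)$.
Earlier nodes have the same parents in both graphs, so every node of $\an_\G(P)$ precedes $w$.
As the skeletons agree, it follows that $P\subsetneq\pa_\G(w)$.
Thus $w$ is not a source of $\G$, hence not of $\R'$, and so $\ma(P)=\ma(w)$.
Each $v\in\pa_\G(w)\setminus P$ is a child of $w$ in $\R'$.
It is therefore a twin of $w$, and it comes after $w$, so it lies outside $\an_\G(P)$.
Lemma~\ref{lem:key} gives a weakly covered edge in $\Delta(\G,\R')$ whose reversal keeps the sources.
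By induction we reach $\R'$ in exactly $|\Delta(\G,\R')|$ reversals.

\smallskip
\emph{The count.}
Each reversal changes $|\Delta(\G,\R')|$ by one.
So if Step~2 makes $a$ reversals, then $\delta\leq r\leq a+(\delta+a)$.
An exchange that makes $t$ a source uses at most one reversal for each neighbor of $t$ in $K$.
A node of $K$ has at most three neighbors on a shortest path in $K$, so the class $K$ accounts for at most $3|K|$ reversals.
The classes are disjoint, whence $a\leq3|V|$.

Under the final hypothesis of the theorem, each $s'$ is equal or adjacent in $\R$ to a source of $\R$.
That source belongs to $\ma_\R(s')=\{s\}$, so every path in Step~2 has length at most one.
Step~2 then reverses only edges pointing into sources of $\R'$.
These lie in $\Delta(\G,\R')$, so every reversal decreases $|\Delta(\G,\R')|$, and $r=\delta$.
\end{proof}

Alternatively, one can always reverse just the disagreeing edges, at the cost of at most one more insertion and one more deletion per source.

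\begin{cor}
\label{cor:extra}
Let $F$ be the set of pairs $\{s,s'\}\notin E^D\cup E^{D'}$ of distinct twins such that $s$ is a source of $\D$ and $s'$ is a source of $\D'$.
Form $\R_+$ and $\R'_+$ by adding $F$ to the two reference graphs, directed along their respective orderings.
Then properties (1)--(4) of Theorem~\ref{thm:main} can be achieved with $|E^{D'}\setminus E^D|+|F|$ insertions, then exactly $|\Delta(\R_+,\R'_+)|$ reversals, then $|E^D\setminus E^{D'}|+|F|$ deletions.
\end{cor}

\begin{proof}
Twins are comparable, so Step~1 also applies to the pairs in $F$ and keeps the sources.
The DAGs $\R_+$ and $\R'_+$ have equal skeletons, and by Lemma~\ref{lem:order}(3) they satisfy the final hypothesis of Theorem~\ref{thm:main}.
Apply the theorem to them.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The moves of \citet{markham2022} do connect every UEC, in the stated order and using only adjacencies present in one of the two given DAGs.
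Applications that need only this connectivity are unaffected by the correction.
When the two DAGs have the same sources, the analogy with \citet{chickering1995} is exact, and each disagreeing edge is reversed once.
Extra reversals arise only when a source must travel to a nonadjacent twin.

Theorems~\ref{thm:cycle} and~\ref{thm:main} place the worst-case number of extra reversals between $n-2$ and $6n$ for even $n\geq4$.
We have not determined the best constant.
It would also be useful to characterize the pairs of DAGs that need no extra reversal, since the condition in Theorem~\ref{thm:main} is only sufficient.

\begin{thebibliography}{9}

\bibitem[Chickering(1995)]{chickering1995}
D.~M. Chickering.
A transformational characterization of equivalent Bayesian network structures.
In \emph{Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence}, pages 87--98, 1995.

\bibitem[Chickering(2002)]{chickering2002}
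D.~M. Chickering.
Optimal structure identification with greedy search.
\emph{Journal of Machine Learning Research}, 3:507--554, 2002.

\bibitem[Deligeorgaki et~al.(2022)]{deligeorgaki2022}
D.~Deligeorgaki, A.~Markham, P.~Misra, and L.~Solus.
Combinatorial and algebraic perspectives on the marginal independence structure of Bayesian networks.
arXiv:2210.00822, 2022.

\bibitem[Drton and Richardson(2008)]{drton2008}
M.~Drton and T.~S. Richardson.
Graphical methods for efficient likelihood inference in Gaussian covariance models.
\emph{Journal of Machine Learning Research}, 9:893--914, 2008.

\bibitem[Markham et~al.(2022)]{markham2022}
A.~Markham, D.~Deligeorgaki, P.~Misra, and L.~Solus.
A transformational characterization of unconditionally equivalent Bayesian networks.
In \emph{Proceedings of the 11th International Conference on Probabilistic Graphical Models}, PMLR 186:109--120, 2022.
Statements and numbering are cited from arXiv:2203.00521.

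\bibitem[Pearl and Wermuth(1994)]{pearl1994}
J.~Pearl and N.~Wermuth.
When can association graphs admit a causal interpretation?
In \emph{Selecting Models from Data}, Lecture Notes in Statistics 89. Springer, 1994.

\bibitem[Textor et~al.(2015)]{textor2015}
J.~Textor, A.~Idelberger, and M.~Li\'skiewicz.
Learning from pairwise marginal independencies.
In \emph{Proceedings of the 31st Conference on Uncertainty in Artificial Intelligence}, 2015. arXiv:1508.00280.

\bibitem[Wien\"obst and Li\'skiewicz(2020)]{wienobst2020}
M.~Wien\"obst and M.~Li\'skiewicz.
Recovering causal structures from low-order conditional independencies.
In \emph{Proceedings of the 34th AAAI Conference on Artificial Intelligence}, 2020. arXiv:2010.02675.

\end{thebibliography}

\end{document}
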